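\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{passumption}{Preference Assumption}

\newcommand{\cP}{\mathcal P}
\newcommand{\Ea}{\mathcal E^{\mathrm a}}
\newcommand{\Ed}{\mathcal E^{\mathrm d}}
\newcommand{\Ga}{G^{\mathrm a}}
\newcommand{\Gd}{G^{\mathrm d}}

\begin{document}

\title{A Short Proof of Equilibrium Existence\\
in Games with Ambiguity on External Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang studied incomplete-information games in which players rank mappings from
states to payoff distributions. The games have finitely many players and types,
compact metric action, state, and payoff spaces, closed information cells, and
continuous payoffs. His main theorem says that continuous strict partial orders
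admit action-based equilibria, and also distribution-based ones when the orders
are convex. We prove both statements from one explicit Brouwer map and the finite
intersection property. The proof uses no best-response correspondence, no
fixed-point theorem in infinite dimensions, and no theorem on maximal elements of
infinite sets. It needs only acyclicity in place of transitivity. Upper
hemi-continuity of the equilibrium sets in the preferences follows from the same
formulas.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A player who does not know the probabilities of the states of the world cannot
reduce the result of a strategy to a single lottery. What he faces is one payoff
distribution for each state, an act in the sense of Anscombe and Aumann
\cite{AA63}. Yang \cite{Y17} built a game on strict preferences over such
payoff-distribution vectors. The preferences need not be complete, so there may
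be no utility function to maximize.

Two notions of equilibrium arise. In an \emph{action-based} equilibrium, players
randomize only over actions that no other action beats. In a
\emph{distribution-based} equilibrium, no player's mixed strategy is beaten by
another mixed strategy. Theorem~1 of \cite{Y17}, on which that paper's general
existence results rest, provides equilibria of the first kind for continuous
preferences and of the second kind for continuous convex ones.

The original proof works with best-response correspondences on spaces of
measures. It obtains maximal elements of compact sets by a covering argument. It
shows that the undominated actions have a closed graph, and passes this property
to the measures they carry by means of set limits and Prokhorov estimates. It then
applies the Fan--Glicksberg theorem, once for each notion.

\subsection{Main Contributions}

We give a proof in which none of these steps is needed. It rests on two
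observations.

First, each equilibrium set is the common zero set of a family of continuous
functions on a compact space, with one function for each possible deviation. So it
is enough to guard against finitely many deviations at a time.

Second, finitely many deviations are handled by a single map. Put them on a menu,
tax the probability of every beaten item, and share the proceeds equally among all
items. At a fixed point, every item pays the same tax. Some item on a finite menu
is unbeaten and pays nothing, so no item pays anything. Menus of pure actions give
the first half of the theorem, and menus of mixed strategies give the second.

Apart from textbook facts on integration, compactness, and weak convergence, the
only result we use is Brouwer's theorem. No result of \cite{Y17} is assumed.

\subsection{Outline of Results}

Under the compactness and continuity assumptions of \cite{Y17}, and for continuous
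acyclic preferences, Theorem~\ref{t-exist} gives action-based equilibria, as well
as distribution-based ones when preferences are convex. Its proof consists of
Sections~\ref{s-compact} to~\ref{s-derive} and a continuity check in
Appendix~\ref{app-a}. Two short supplements play no part in that proof.
Theorem~\ref{t-uhc} recovers the upper hemi-continuity of both equilibrium sets in
the preferences. Theorem~\ref{t-rel} compares the two sets when preferences have
continuous convex representations.

Section~\ref{s-lit} discusses earlier work and Section~\ref{s-form} sets up the
game. Section~\ref{s-exist} treats existence and continuity, Section~\ref{s-rel}
relates the two notions, and Section~\ref{s-end} concludes.

\section{Literature Survey}\label{s-lit}

The distinction between the two notions goes back at least to Crawford's
\cite{C90} equilibrium in beliefs. Kajii and Ui \cite{KU05} proved existence of
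both kinds for finite games with multiple priors. Azrieli and Teper \cite{AT11}
obtained distribution-based equilibria for quasi-concave functionals of state-wise
expected utilities. The model and the existence and continuity theorems treated
here are Yang's \cite{Y17}, and we know of no other proof of them in this
generality.

The ingredients of our argument are classical. The closest earlier work is
Peleg's \cite{P67} theorem on open acyclic relations over a product of simplices,
which he obtained from a generalized Knaster--Kuratowski--Mazurkiewicz lemma. Our
Proposition~\ref{p-menu} is in substance a form of that theorem, and we prove it
directly. Finding equilibria as fixed points of a map that reweights strategies is
Nash's idea \cite{N51}; see also Geanakoplos \cite{G03}. Nash's map rewards
strategies that beat the current mixture, whereas ours compares menu items only
with one another.

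Measuring a strict preference by a distance to the complement of its graph is a
device of Shafer and Sonnenschein \cite{SS75}. Passing from finite to infinite
sets by the finite intersection property follows Fan \cite{F61}. Bergstrom
\cite{B75} and Walker \cite{W77} showed that acyclicity can replace transitivity
in the existence of maximal elements. Approximation by finite games is also a
familiar route to Glicksberg's \cite{G52} mixed equilibria, and Khan, Pedersen,
and Stinchcombe \cite{KPS26} have recently studied it for bounded utilities and
finitely additive strategies.

One could shorten Yang's proof by quoting stronger theorems. For example, the
distribution-based half can be reduced to the theorem of Yannelis and Prabhakar
\cite{YP83} on abstract economies in locally convex spaces. That leaves the
infinite-dimensional work inside the quoted result. Our contribution is to show
that one finite-dimensional calculation suffices for both halves.

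\section{General Formulation}\label{s-form}

\subsection{Game Primitives}

For a compact metric space $K$, let $\cP(K)$ be the set of Borel probabilities on
$K$ with the Prokhorov metric $\psi$. This metric is at most $1$, induces weak
convergence, and makes $\cP(K)$ compact. We write $1_z$ for the Dirac measure at
$z$.

There is a finite set $N$ of players, and player $n$ has a finite set $T_n$ of
types. Call a pair $i=(n,t_n)$ an \emph{agent}, and let $I$ be the set of agents.
Agent $i$ has a nonempty action space $A_i$ and a payoff space $R_i$. For each
$n$, the state space $\Omega$ is partitioned into nonempty sets $\Omega_{n,t_n}$,
$t_n\in T_n$. A type profile $t$ determines the information cell
$\Omega_t=\bigcap_n\Omega_{n,t_n}$ and the payoff functions
\[
r_{n,t}:\Big(\prod_{m\in N}A_{m,t_m}\Big)\times\Omega_t\longrightarrow R_{n,t_n}.
\]

Let $\Pi_i$ be the set of continuous maps from $\Omega_i$ to $\cP(R_i)$, with
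pointwise mixtures and the metric $\sup_\omega\psi(\pi(\omega),\pi'(\omega))$.
Agent $i$ has a strict preference $\succ_i$ on $\Pi_i$. Following \cite{Y17}, we
call $\succ_i$ \emph{convex} when
\begin{equation}\label{e-convex}
\{\pi'\in\Pi_i\mid \pi\not\succ_i\pi'\}\ \text{ is convex for every }\pi\in\Pi_i.
\end{equation}

\subsection{Payoff-distribution Vectors}

Put $A=\prod_{i\in I}A_i$, $\Delta_i=\cP(A_i)$, and $\Delta=\prod_{i\in I}\Delta_i$.
For $i=(n,t_n)$, join the payoff functions into one map
$r_i:A\times\Omega_i\to R_i$ by
\[
r_i(a,\omega)=r_{n,t}\big((a_{m,t_m})_{m\in N},\omega\big)
\qquad\text{when }\omega\in\Omega_t\subseteq\Omega_i.
\]
Given $\delta\in\Delta$, let $\pi_i(\delta)(\omega)$ be the law of $r_i(a,\omega)$
when $a$ has the product law $\bigotimes_{j\in I}\delta_j$.
Proposition~\ref{p-cont} will show that $\pi_i(\delta)\in\Pi_i$.

Write $(\mu,\delta_{-i})$ for $\delta$ with its $i$th entry replaced by $\mu$.
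The actions of types not realized at $\omega$ integrate out. Hence
$\pi_i(1_a,\delta_{-i})$ and $\pi_i(\mu,\delta_{-i})$ are the vectors that
\cite{Y17} denotes by $\pi^{\mathrm a}_{n,t_n}(a,\delta_{-n})$ and
$\pi^{\mathrm d}_{n,t_n}(\mu,\delta_{-n})$.

\subsection{Equilibrium Definitions}

For $\nu,\mu\in\Delta_i$, say that $\nu$ \emph{beats} $\mu$ at $\delta$ when
$\pi_i(\nu,\delta_{-i})\succ_i\pi_i(\mu,\delta_{-i})$. Let
\[
M_i(\delta)=\{a\in A_i\mid \text{no }1_b\text{ with }b\in A_i
\text{ beats }1_a\text{ at }\delta\}.
\]
The sets of action-based and distribution-based equilibria are
\begin{align*}
\Ea&=\{\delta\in\Delta\mid \delta_i(M_i(\delta))=1\text{ for all }i\},\\
\Ed&=\{\delta\in\Delta\mid \text{for all }i,\text{ no }\nu\in\Delta_i
\text{ beats }\delta_i\text{ at }\delta\}.
\end{align*}

\section{Existence and Continuity of Equilibria}\label{s-exist}

\subsection{Compactness and Continuity}\label{s-compact}

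The following collects Assumptions~1 to~4 of \cite{Y17}.

\begin{assumption}\label{a-game}
The spaces $A_i$, $R_i$, and $\Omega$ are compact metric, every $\Omega_t$ is
closed, and every $r_{n,t}$ is continuous.
\end{assumption}

Each $\Omega_i$ is then a finite disjoint union of compact cells $\Omega_t$. So
$\Omega_i$ is compact and $r_i$ is continuous. The space $\Delta$ is compact as
well. We need two routine facts, both proved in Appendix~\ref{app-a}.

\begin{lemma}\label{l-int}
Let $K$ and $Y$ be compact metric spaces and $H:K\times Y\to\mathbb R$ be
continuous. Then $(\mu,y)\mapsto\int H(z,y)\,\mu(dz)$ is continuous on
$\cP(K)\times Y$.
\end{lemma}

\begin{proposition}\label{p-cont}
Under Assumption~\ref{a-game}, $\pi_i$ is a continuous map from $\Delta$ to
$\Pi_i$, and it is affine in $\delta_i$.
\end{proposition}

\subsection{Measurement of Preferences}

\begin{passumption}\label{a-pref}
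Each $\succ_i$ is continuous, meaning that
$\varphi_i=\{(\pi,\pi')\mid\pi\not\succ_i\pi'\}$ is closed in
$\Pi_i\times\Pi_i$. It is also acyclic: there is no chain
$\pi^1\succ_i\cdots\succ_i\pi^k\succ_i\pi^1$ with $k\ge1$.
\end{passumption}

Yang assumes continuity, irreflexivity, and transitivity. The last two imply
acyclicity, so all of his games are covered.

Give $\Pi_i\times\Pi_i$ the maximum metric. The set $\varphi_i$ contains the
diagonal and so is nonempty. Define
\begin{equation}\label{e-gap}
g_i(\nu,\mu\mid\delta)=\operatorname{dist}
\Big(\big(\pi_i(\nu,\delta_{-i}),\pi_i(\mu,\delta_{-i})\big),\ \varphi_i\Big)
\in[0,1].
\end{equation}
By Proposition~\ref{p-cont}, $g_i$ is jointly continuous. Since $\varphi_i$ is
closed, it is positive exactly when $\nu$ beats $\mu$ at $\delta$. In particular,
$M_i(\delta)$ is closed.

To each deviation $b\in A_i$ or $\nu\in\Delta_i$, attach the function
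\begin{equation}\label{e-tests}
\Ga_{i,b}(\delta)=\int_{A_i}g_i(1_b,1_a\mid\delta)\,\delta_i(da)
\qquad\text{or}\qquad
\Gd_{i,\nu}(\delta)=g_i(\nu,\delta_i\mid\delta).
\end{equation}
Both are continuous on $\Delta$, the first by Lemma~\ref{l-int}. Moreover,
\begin{equation}\label{e-zero}
\Ea=\bigcap_{i\in I,\ b\in A_i}\{\Ga_{i,b}=0\},\qquad
\Ed=\bigcap_{i\in I,\ \nu\in\Delta_i}\{\Gd_{i,\nu}=0\}.
\end{equation}
The second identity is the definition of $\Ed$. For the first, note that the
integrand in~\eqref{e-tests} is continuous and nonnegative. Its integral therefore
vanishes exactly when it vanishes on the support of $\delta_i$. This happens for
all $b$ exactly when the support lies in the closed set $M_i(\delta)$, that is,
when $\delta_i(M_i(\delta))=1$.

\subsection{Existence Derivations}\label{s-derive}

Brouwer's theorem says that a continuous map of a nonempty compact convex subset
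of a Euclidean space into itself has a fixed point. We apply it once.

\begin{proposition}\label{p-menu}
Under Assumption~\ref{a-game} and Preference Assumption~\ref{a-pref}, let
$S_i\subseteq\Delta_i$ be a nonempty finite menu for each $i$. Then there is
$\delta\in\Delta$ such that each $\delta_i$ is a convex combination of members of
$S_i$ that no member of $S_i$ beats at $\delta$.
\end{proposition}

\begin{proof}
Let $X=\prod_i\cP(S_i)$, a finite product of simplices. For $x\in X$, put
\[
\delta_i(x)=\sum_{\mu\in S_i}x_{i\mu}\,\mu,\qquad
c_{i\mu}(x)=\max_{\nu\in S_i}g_i(\nu,\mu\mid\delta(x))\in[0,1].
\]
Tax the weight $x_{i\mu}$ at the rate $c_{i\mu}(x)$ and share the proceeds
equally:
\begin{equation}\label{e-map}
F_{i\mu}(x)=x_{i\mu}-c_{i\mu}(x)\,x_{i\mu}
+\frac1{|S_i|}\sum_{\nu\in S_i}c_{i\nu}(x)\,x_{i\nu}.
\end{equation}
These numbers are continuous in $x$, are nonnegative, and sum to $1$ over
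$\mu\in S_i$. So $F$ maps $X$ into itself and has a fixed point $x$.

Fix $i$. By~\eqref{e-map}, the product $c_{i\mu}(x)\,x_{i\mu}$ is the same for all
$\mu\in S_i$. As $S_i$ is finite and $\succ_i$ is acyclic, some $\mu\in S_i$ is
beaten at $\delta(x)$ by no member of $S_i$, and its product is $0$. Hence all the
products are $0$. Thus $x_{i\mu}>0$ implies $c_{i\mu}(x)=0$, and $\delta(x)$ is
the required profile.
\end{proof}

The sets intersected in~\eqref{e-zero} are closed subsets of the compact space
$\Delta$. It remains to see that any finitely many from the same family have a
common point.

Given finitely many pairs $(i,b)$, choose nonempty finite menus of Dirac measures
with $1_b\in S_i$ for each pair. Take $\delta$ from Proposition~\ref{p-menu}. Each
$\delta_i$ is carried by actions $a$ with $g_i(1_b,1_a\mid\delta)=0$ for all
$1_b\in S_i$. So $\Ga_{i,b}(\delta)=0$ for every given pair.

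Given finitely many pairs $(i,\nu)$, choose nonempty finite menus with
$\nu\in S_i$ for each pair, and again take $\delta$ from
Proposition~\ref{p-menu}. Each $\delta_i$ is a mixture of strategies that $\nu$
does not beat at $\delta$. If $\succ_i$ is convex, then~\eqref{e-convex} and the
affinity of $\pi_i(\cdot,\delta_{-i})$ show that $\nu$ does not beat $\delta_i$
either. So $\Gd_{i,\nu}(\delta)=0$ for every given pair.

We have proved the following, which contains Theorem~1 of \cite{Y17}.

\begin{theorem}\label{t-exist}
Under Assumption~\ref{a-game} and Preference Assumption~\ref{a-pref},
$\Ea\ne\emptyset$. If in addition every $\succ_i$ is convex, then
$\Ed\ne\emptyset$.
\end{theorem}

\subsection{Continuity of Equilibria}

Let $\Phi$ be the set of profiles $\varphi=(\varphi_i)_{i\in I}$ that come from
preferences satisfying Preference Assumption~\ref{a-pref}. Let
$d(\varphi,\varphi')$ be the largest of the Hausdorff distances between
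$\varphi_i$ and $\varphi'_i$. The distance in~\eqref{e-gap} is $1$-Lipschitz in
$\varphi_i$, and this gives Theorem~2 of \cite{Y17}. Details are in
Appendix~\ref{app-a}.

\begin{theorem}\label{t-uhc}
Under Assumption~\ref{a-game}, the correspondences $\Ea$ and $\Ed$ from $(\Phi,d)$
to $\Delta$ are compact-valued and upper hemi-continuous.
\end{theorem}

\section{Relations between Equilibrium Versions}\label{s-rel}

Say that $s_i:\Pi_i\to\mathbb R$ \emph{represents} $\succ_i$ when
$\pi\succ_i\pi'$ is equivalent to $s_i(\pi)>s_i(\pi')$. A continuous
representation implies Preference Assumption~\ref{a-pref}, and
condition~\eqref{e-convex} then says that $s_i$ is quasi-concave. Convex functions
$s_i$, which express ambiguity seeking, can also be treated by reduction to finite
mixtures; see Appendix~\ref{app-b}.

\begin{theorem}\label{t-rel}
Under Assumption~\ref{a-game}, suppose that every $\succ_i$ is represented by a
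continuous convex function $s_i$. Then $\Ed\subseteq\Ea$, and the two sets contain
the same pure profiles. If every $s_i$ is affine, then $\Ed=\Ea$.
\end{theorem}

With Theorem~\ref{t-exist}, this gives Theorem~3 of \cite{Y17} without its
restriction to finite payoff spaces. It applies in particular to
\[
s_i(\pi)=\sup_{\rho\in P_i}\int_{\Omega_i}\int_{R_i}
u_i\,d\pi(\omega)\,\rho(d\omega),
\]
where $u_i$ is a continuous utility and $P_i$ is a nonempty set of priors. This
function is convex. It is continuous because $\lambda\mapsto\int u_i\,d\lambda$ is
uniformly continuous on $\cP(R_i)$. We thus obtain Theorem~6 of \cite{Y17} without
its restriction to Euclidean action spaces. Taking a single prior gives the
identity $\Ed=\Ea$ of Theorem~4 there.

\section{Concluding Remarks}\label{s-end}

Each condition on preferences enters the existence proof at one place. Continuity
makes~\eqref{e-gap} detect strict preference. Acyclicity supplies an unbeaten item
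on a finite menu. Convexity keeps a mixture of unbeaten items unbeaten. We have
not revisited the monotone-equilibrium results in the appendices of \cite{Y17},
which rely on lattice methods, and we have kept its restriction to finitely many
types.

\bigskip
\noindent{\Large\bf Appendices}
\appendix

\section{Proofs for Section~\ref{s-exist}}\label{app-a}

\begin{proof}[Proof of Lemma~\ref{l-int}]
Let $(\mu^k,y^k)\to(\mu,y)$. Then
$\big|\int H(\cdot,y^k)\,d\mu^k-\int H(\cdot,y)\,d\mu\big|$ is at most
\[
\sup_{z\in K}|H(z,y^k)-H(z,y)|
+\Big|\int H(\cdot,y)\,d\mu^k-\int H(\cdot,y)\,d\mu\Big|.
\]
The first term tends to $0$ by uniform continuity, and the second by weak
convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-cont}]
Let $f:R_i\to\mathbb R$ be continuous. Integrate $f(r_i(a,\omega))$ over the
coordinates $a_j$ one at a time. By Lemma~\ref{l-int}, each step leaves a
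continuous function of $\omega$, the measures already used, and the remaining
coordinates. By Fubini's theorem, the last function is
$\int f\,d\pi_i(\delta)(\omega)$. Hence
$(\delta,\omega)\mapsto\pi_i(\delta)(\omega)$ is continuous from
$\Delta\times\Omega_i$ to $\cP(R_i)$. The domain is compact, so the map is
uniformly continuous. This shows both that $\pi_i(\delta)\in\Pi_i$ and that
$\pi_i$ is continuous for the supremum metric. Affinity holds because a product
measure is affine in each factor, and taking the image of a measure preserves
mixtures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-uhc}]
Let $G(\delta,\varphi)$ be any of the functions in~\eqref{e-tests}, with its
dependence on $\varphi$ displayed. By~\eqref{e-gap},
$|G(\delta,\varphi)-G(\delta,\varphi')|\le d(\varphi,\varphi')$ for all $\delta$.
Since $G$ is continuous in $\delta$, it is jointly continuous. By~\eqref{e-zero},
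the graphs of $\Ea$ and $\Ed$ are intersections of zero sets of such functions,
and so are closed. A correspondence with a closed graph and values in a compact
space is compact-valued and upper hemi-continuous.
\end{proof}

\section{Proofs for Section~\ref{s-rel}}\label{app-b}

\begin{proof}[Proof of Theorem~\ref{t-rel}]
Fix $i$ and $\delta$. By Proposition~\ref{p-cont},
$V(\mu)=s_i(\pi_i(\mu,\delta_{-i}))$ is continuous and convex on $\Delta_i$. With
$v=\max_aV(1_a)$, we have
\begin{equation}\label{e-jensen}
V(\mu)\le\int_{A_i}V(1_a)\,\mu(da)\le v\qquad\text{for all }\mu\in\Delta_i.
\end{equation}
Indeed, the first inequality holds for finitely supported $\mu$ by convexity. Such
measures are dense in $\Delta_i$, and both sides are continuous in $\mu$.

It follows that $\max V=v$. So agent $i$ meets the distribution-based condition
exactly when $V(\delta_i)=v$. He meets the action-based condition exactly when
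$\int V(1_a)\,\delta_i(da)=v$. By~\eqref{e-jensen}, the former implies the latter.
The two are equivalent whenever the first inequality in~\eqref{e-jensen} is an
equality at $\delta_i$. This is so when $\delta_i$ is a Dirac measure. By the same
density argument, it is so for every $\delta_i$ when $s_i$ is affine.
\end{proof}

\end{document}
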